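\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Inst}{\mathsf{Inst}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\cf}{\mathrel{\#}}
\newcommand{\hole}{\circ}
\newcommand{\TOWER}{\textsc{Tower}}
\newcommand{\EXP}{\textsc{ExpTime}}

\title{Weak Subsumption Constraints with Intersection:\\
A Decision Procedure and Its Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We decide the satisfiability of conjunctions of equations and weak subsumption
constraints in which intersection and generalization may occur anywhere.
Variables range over finite and infinite constructor trees with holes, over a
finite signature. The solver of M\"uller and Niehren (1995) computes with
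intersections, but its completeness theorem excludes them from the input, and
the later cubic algorithms do not treat constraints such as
$x\cap y\subseteq z$. We show that every satisfiable constraint of the full
language has a solution in rational trees, and that one can be found in time
bounded by a tower of exponentials of linear height. A tower is necessary as
soon as the signature has two symbols, one of them of arity at least two: the
problem is then \TOWER-complete, already without generalization. For the same
signatures, the fragment with generalization but without intersection is
\EXP-complete.
\end{abstract}

\section{Introduction}

We solve the full constraint language that M\"uller and Niehren \cite{MN95}
introduced for type diagnosis. Its variables denote possibly infinite trees
with holes. A tree stands for the set of its weak instances, obtained by
filling all occurrences of holes independently. There are equations $x=y$ and
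$x=f(\bar y)$, inclusions $x\subseteq y$ between sets of instances, and
intersections $x\cap y$ of such sets.

The main result of \cite[Theorems 4.4 and 4.5]{MN95} is a terminating, correct
and complete satisfiability test for inputs that contain \emph{base variables
only}. Intersections may arise while the solver runs, but they may not occur
in the input. We remove this hypothesis. We also admit the dual operation, the
generalization $x\sqcup y$, which denotes the least set of instances containing
both $x$ and $y$. For finite signatures we prove the following.
\begin{itemize}
\item Satisfiability is decidable for the whole language, and satisfiable
constraints have rational solutions (Theorems~\ref{thm:term}
and~\ref{thm:main}).
\item Suppose that there are at least two symbols, one of them of arity at
least two. Then satisfiability is \TOWER-complete, already without $\sqcup$, so
no complete solver runs in elementary time (Theorem~\ref{thm:tower}). With
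$\sqcup$ but without $\cap$, it is \EXP-complete (Theorem~\ref{thm:exp}).
\end{itemize}
As in \cite{MN95}, constraints are conjunctions without negation and solutions
may be infinite.

\paragraph{Type Diagnosis.}
Suppose that two concurrent producers each determine a part of one stream, and
that these parts have types $x$ and $y$. The stream then has type $x\cap y$.
A consumer that needs an infinite stream of $a$'s is served if
\[
  x\cap y\subseteq u\ \wedge\ u=\mathit{cons}(v,u)\ \wedge\ v=a .
\]
An intersection on the right of an inclusion only abbreviates a conjunction.
On the left it expresses a choice: each element of the stream may come from
either producer. Thus there is no most general solution. The choices also
depend on each other, because a producer that supplies a node must supply all
nodes above it. This dependency is the source of the high complexity.

\paragraph{Related Work.}
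D\"orre \cite{Doerre} decided weak subsumption constraints over feature
graphs. M\"uller, Niehren and Podelski later gave incremental cubic algorithms
for inclusions over nonempty sets of trees \cite{Ines} and for ordering
constraints over feature trees \cite{MNP}. For the latter, M\"uller, Niehren
and Treinen \cite{MNT} decided entailment with existential quantifiers and
proved the first-order theory undecidable. These decision procedures do not
cover $x\cap y\subseteq z$, whose definition from the ordering uses a
universally quantified implication. Generalization goes back to Plotkin
\cite{Plotkin} and Reynolds \cite{Reynolds}, and Kaplan and Maxwell \cite{KM}
applied it to coordination in grammars.

The closest result is due to Charatonik and Podelski \cite{CP}, who proved that
set constraints with intersection are \EXP-complete. Their variables range over
arbitrary sets, or arbitrary nonempty sets, and this changes which constraints
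are satisfiable (Section~\ref{sec:naive}). Our fragment without $\cap$ is an
analogue of their co-definite set constraints \cite{CPco}. We know of no earlier
decision procedure for unrestricted intersection over sets of weak instances.

Several of our tools have precedents. Reading paths backwards while recording
which variables contain them is standard for language equations with one-sided
concatenation \cite{BO} and for subtype constraints \cite{NPS}. Shrinking a
monotonically labelled tree to bounded size is the idea behind the finite model
theorem of Boudou, Di\'eguez and Fern\'andez-Duque for intuitionistic temporal
logic \cite{BDF}; here it must also respect clashes between symbols. The lower
bound uses nested counters in the manner of Stockmeyer \cite{Stockmeyer}. They
are written in a clause language that resembles the fluted fragment of
first-order logic, which is also non-elementary \cite{PST}.

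\paragraph{Plan of the Paper.}
Section~\ref{sec:sem} defines the constraints and translates them to sets of
paths. Section~\ref{sec:naive} explains why the existing rules do not suffice
and gives a search that does not terminate. Section~\ref{sec:alg} turns it into
an algorithm. Section~\ref{sec:compl} determines the complexity, and
Section~\ref{sec:out} lists what remains open.

\section{Constraints and Semantics}\label{sec:sem}

Fix a finite signature $\Sigma$ of symbols $f,g,\dots$ with arities. A
\emph{tree} is a finite or infinite term over $\Sigma$ and a set of nullary
\emph{holes}. It is \emph{rational} if it has finitely many distinct subtrees.
The set $\Inst(t)$ of \emph{weak instances} of $t$ consists of the trees
obtained by replacing each occurrence of a hole in $t$ by an arbitrary tree.
\emph{Constraints} are given by
\[
 \phi,\psi\ ::=\ x=y\ \mid\ x=f(\bar y)\ \mid\ x\subseteq y\ \mid\
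 z=x\cap y\ \mid\ z=x\sqcup y\ \mid\ \phi\wedge\psi .
\]
A \emph{solution} is an assignment $\sigma$ of trees to variables that
satisfies all atoms. Atoms of the first two kinds are equalities of trees. The
others mean
\[
\begin{array}{l@{\qquad}l}
 x\subseteq y & \Inst(\sigma x)\subseteq\Inst(\sigma y),\\[2pt]
 z=x\cap y & \Inst(\sigma z)=\Inst(\sigma x)\cap\Inst(\sigma y),\\[2pt]
 z=x\sqcup y & \Inst(\sigma z)\text{ is the least set }\Inst(t)
   \text{ containing }\Inst(\sigma x)\cup\Inst(\sigma y).
\end{array}
\]
We freely write nested terms, which are removed by naming subterms with fresh
variables. This covers the whole language of \cite[Section 4]{MN95}, with each
intersection variable interpreted as the intersection of its components.
Renaming all holes to a single hole $\hole$ preserves solutions, so from now on
$\hole$ is the only hole.

A \emph{path} is a word $f_1i_1f_2\cdots i_{m-1}f_m$, where $m\ge1$ and $i_l$ is
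an argument index of $f_l$. It \emph{occurs} in $t$ if, for each $l\le m$, the
position $i_1\cdots i_{l-1}$ of $t$ carries $f_l$. Let $[t]$ be the set of paths
occurring in $t$. Thus
\[
 [\hole]=\emptyset,\qquad
 [f(t_1,\dots,t_r)]=\{f\}\cup\{f\,i\,p\mid 1\le i\le r,\ p\in[t_i]\}.
\]
For paths $p,q$ we write $p\le q$ if $p$ is a prefix of $q$. We say that they
\emph{clash}, written $p\cf q$, if $p=uf$ and $q=ug$ for a possibly empty word
$u$ and symbols $f\neq g$. The map $t\mapsto[t]$ is a bijection from trees to
the sets of paths that are prefix-closed and contain no clashing pair.

\begin{proposition}\label{prop:paths}
An assignment $\sigma$ satisfies $x\subseteq y$ iff
$[\sigma x]\supseteq[\sigma y]$. It satisfies $z=x\cap y$ iff
$[\sigma z]=[\sigma x]\cup[\sigma y]$, and $z=x\sqcup y$ iff
$[\sigma z]=[\sigma x]\cap[\sigma y]$.
\end{proposition}

\begin{proof}
We have $s\in\Inst(t)$ iff $[s]\supseteq[t]$. Since $s\in\Inst(s)$, the first
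claim follows. The common instances of $s$ and $t$ are the trees whose path
sets contain $[s]\cup[t]$. If there is one, then $[s]\cup[t]$ has no clashing
pair and is itself the path set of a tree. This gives the second claim.
Finally, $[s]\cap[t]$ is always the path set of a tree, and it is the largest
one contained in both $[s]$ and $[t]$.
\end{proof}

\section{A Non-terminating Search}\label{sec:naive}

Let $a_1,a_2,a_3$ be distinct constants, and consider
\[
 a_1\subseteq x\ \wedge\ a_2\subseteq x\ \wedge\ a_2\subseteq y\ \wedge\
 a_3\subseteq y\ \wedge\ x\cap y\subseteq a_2 .
\]
The first four inclusions force $x$ and $y$ to be holes, so the constraint is
unsatisfiable. Over arbitrary nonempty sets it has the solution
$x=\{a_1,a_2\}$, $y=\{a_2,a_3\}$. The rules of \cite{MN95} are sound for that
interpretation too, and hence cannot refute it.

To obtain a complete method we describe solutions one path at a time. Let $V$
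be a set of $n$ variables containing those of $\phi$. A \emph{column} is a
subset of $V$. We call a column $C$ \emph{admissible} if it meets the following
condition for each atom of $\phi$ of the indicated form:
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
 x=y: & x\in C\Leftrightarrow y\in C, &
 z=x\cap y: & z\in C\Leftrightarrow(x\in C\vee y\in C),\\[2pt]
 x\subseteq y: & y\in C\Rightarrow x\in C, &
 z=x\sqcup y: & z\in C\Leftrightarrow(x\in C\wedge y\in C).
\end{array}
\]
A column $C$ is \emph{$f$-initial} if for each equation $x=g(\bar y)$ of $\phi$
we have $x\in C$ iff $g=f$. A column $D$ is an \emph{$(f,i)$-successor} of $C$
if for each such equation we have $x\in D$ iff $g=f$ and $y_i\in C$. The empty
column is admissible and is an $(f,i)$-successor of itself.

\begin{lemma}\label{lem:col}
The equation $c(p)=\{x\in V\mid p\in[\sigma x]\}$ defines a bijection between
the solutions $\sigma$ of $\phi$ on $V$ and the maps $c$ from paths to columns
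such that:
\begin{enumerate}
\item[\rm(C1)] $p\le q$ implies $c(p)\supseteq c(q)$;
\item[\rm(C2)] $p\cf q$ implies $c(p)\cap c(q)=\emptyset$;
\item[\rm(C3)] every $c(p)$ is admissible;
\item[\rm(C4)] $c(f)$ is $f$-initial, and $c(f\,i\,p)$ is an
$(f,i)$-successor of $c(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(C1) and (C2) say that each set $\{p\mid x\in c(p)\}$ is the path set of a tree.
(C4) expresses the equations $x=g(\bar y)$. By Proposition~\ref{prop:paths},
(C3) expresses all other atoms.
\end{proof}

One can now search for $c$ on longer and longer paths. By K\"onig's lemma, the
search fails at some length exactly if $\phi$ is unsatisfiable. Otherwise it
runs forever. We cannot simply stop when a column repeats, because (C4) extends
paths at their left end, whereas (C1) and (C2) compare them at their right end.

\section{Algorithm}\label{sec:alg}

We replace the set of all paths by a finite structure that accounts for both
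ends.

\begin{definition}[Frame]
A \emph{frame} over $V$ consists of a finite set $W$, binary relations $\le$
and $\cf$ on $W$, a column $c(w)$ for each $w\in W$, an element $e_f\in W$ for
each symbol $f$, and a map $\alpha_{f,i}:W\to W$ for each argument index $i$ of
$f$. For all $v,w\in W$ we require:
\begin{enumerate}
\item[\rm(F1)] $v\le w$ implies $c(v)\supseteq c(w)$, and $v\cf w$ implies
$c(v)\cap c(w)=\emptyset$;
\item[\rm(F2)] every $\alpha_{f,i}$ preserves $\le$ and $\cf$;
\item[\rm(F3)] $e_f\le\alpha_{f,i}(w)$, and $e_f\cf e_g$ whenever $f\ne g$.
\end{enumerate}
The frame \emph{passes} $\phi$ if every $c(w)$ is admissible, every $c(e_f)$ is
$f$-initial, and every $c(\alpha_{f,i}(w))$ is an $(f,i)$-successor of $c(w)$.
\end{definition}

A frame passes a conjunction iff it passes each of its atoms.

\begin{lemma}[Unfolding]\label{lem:unfold}
From a frame that passes $\phi$ one can compute a solution of $\phi$ in
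rational trees.
\end{lemma}

\begin{proof}
Define $h$ on paths by $h(f)=e_f$ and $h(f\,i\,p)=\alpha_{f,i}(h(p))$. For a word
$u=f_1i_1\cdots f_mi_m$ let
$\alpha_u=\alpha_{f_1,i_1}\circ\dots\circ\alpha_{f_m,i_m}$. By (F3) and (F2),
\[
 h(uf)=\alpha_u(e_f)\ \le\ \alpha_u(\alpha_{f,i}(h(q)))=h(uf\,i\,q),
 \qquad
 h(uf)\cf h(ug)\quad(f\ne g).
\]
By (F1), the map $c\circ h$ therefore satisfies (C1) and (C2). It satisfies (C3)
and (C4) because the frame passes $\phi$. Let $\sigma$ be the corresponding
solution. A finite automaton reading $p$ from right to left computes $h(p)$, so
each $[\sigma x]$ is an effectively regular language. The path sets of the
subtrees of $\sigma x$ are left quotients of it, and these are finite in number.
\end{proof}

For the converse we fold an arbitrary solution into a bounded one. The reason
why this works is that columns only shrink along a path, and that two clashing
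paths with nonempty columns both have smaller columns than their parent. Put
\[
 s_0=0,\qquad s_j=1+m(m+1)\,2^{2m^2+nm}\ \text{ with }m=n\,s_{j-1},
 \qquad b(n)=1+n\,s_n .
\]

\begin{lemma}[Folding]\label{lem:fold}
Let $c$ satisfy {\rm(C1)} and {\rm(C2)}, and let $L$ be the set of paths $p$
with $c(p)\ne\emptyset$. There is a map $\rho:L\to L$ that preserves $\le$,
$\cf$ and columns, and whose image has at most $n\,s_n$ elements.
\end{lemma}

\begin{proof}
Call the paths in $L$ \emph{live}, and call a map a \emph{morphism} if it
preserves $\le$, $\cf$ and columns. By (C2), for any word $u$ at most $n$ of the
paths $uf$ are live. For live $p$ let $L_p=\{q\in L\mid p\le q\}$. We show by
induction on $j$:
\begin{quote}
If $p$ is live and $|c(p)|\le j$, there is a morphism $\rho_p:L_p\to L_p$ that
fixes $p$ and whose image has at most $s_j$ elements.
\end{quote}
This is vacuous for $j=0$. Let $j\ge1$ and $Z=\{q\in L_p\mid c(q)=c(p)\}$. By
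(C1), if $q\in Z$ then every path between $p$ and $q$ is in $Z$. Consider a word
$u=q\,i$, where $q\in Z$ and $i$ is an argument index of the last symbol of
$q$. We have:
\begin{equation}\label{eq:alone}
 \text{if $uf\in Z$, then no $ug$ with $g\neq f$ is live.}
\end{equation}
Indeed, $c(ug)$ is both contained in and disjoint from $c(q)=c(uf)$. Call $u$ an
\emph{exit} if no $uf$ lies in $Z$. For an exit $u$, let $K_u$ be the union of
the sets $L_{uf}$ with $uf$ live. We need three facts.
\begin{enumerate}
\item[(a)] \emph{$L_p$ is the disjoint union of $Z$ and the sets $K_u$.}
Let $r\in L_p\setminus Z$, and let $q$ be its longest prefix in $Z$. Then $r$
begins with a live path $q\,i\,g\notin Z$, so $q\,i$ is an exit by
\eqref{eq:alone}. Conversely, if $q\,i$ is an exit, then $q$ is the longest
prefix in $Z$ of every element of $K_{qi}$. This gives disjointness.
\item[(b)] \emph{If $r\in K_u$ and $r\le r'$ with $r'$ live, then $r$ and $r'$
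lie in the same set $L_{uf}$.} This is immediate.
\item[(c)] \emph{Two clashing paths of $L_p$ either have the form $uf$, $ug$ for
an exit $u$, or lie in the same set $L_{uf}$ for an exit $u$.}
They have equal length, so neither is $p$, and they have the form $q\,i\,f$ and
$q\,i\,g$ with $q\in L_p$. If $q\in Z$, then $q\,i$ is an exit by
\eqref{eq:alone}. Otherwise apply (a) and (b) to $q$.
\end{enumerate}

Let $u$ be an exit. Each live $uf$ has $c(uf)\subsetneq c(p)$, so the induction
hypothesis provides $\rho_{uf}$. These maps fix the paths $uf$. By (b) and (c),
their union is a morphism $\rho_u:K_u\to K_u$. Its image $S_u$ has at most
$m=n\,s_{j-1}$ elements.

Regard $S_u$ as a structure with the induced relations $\le$ and $\cf$ and with
its columns. Up to isomorphism there are at most $(m+1)\,2^{2m^2+nm}$ such
structures. Choose one exit for each isomorphism class that occurs, and for
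every exit $u$ choose an isomorphism $\iota_u$ from $S_u$ to the structure of the
chosen exit. Define
\[
 \rho_p(r)=p\quad(r\in Z),\qquad\qquad
 \rho_p(r)=\iota_u(\rho_u(r))\quad(r\in K_u).
\]
This map preserves columns, and its image has at most $s_j$ elements. It
preserves $\cf$ by (c). Let $r\le r'$. If $r\in Z$, then
$\rho_p(r)=p\le\rho_p(r')$. Otherwise both lie in one $K_u$ by (b), and there
$\rho_p$ is a morphism. This completes the induction.

Finally let $\rho$ be the union of the maps $\rho_f$ for the at most $n$ live
paths $f$ of length one. Two live paths related by $\le$ or $\cf$ lie in the
same $L_f$, unless both have length one, in which case both are fixed. So $\rho$
is a morphism.
\end{proof}

\begin{proposition}\label{prop:small}
If $\phi$ is satisfiable, then some frame with at most $b(n)$ elements passes
$\phi$.
\end{proposition}

\begin{proof}
Take $c$ from Lemma~\ref{lem:col} and $\rho$ from Lemma~\ref{lem:fold}. Let
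$W=\rho(L)\cup\{0\}$, where $0$ is a new element with $c(0)=\emptyset$. On
$\rho(L)$ keep the relations and columns of paths, and add $w\le0$, $w\cf0$ and
$0\cf w$ for all $w\in W$. Then (F1) holds.

Extend $\rho$ to all paths by $\rho(p)=0$ for $p\notin L$. As $L$ is
prefix-closed, the extension still preserves $\le$, $\cf$ and columns. Put
\[
 e_f=\rho(f),\qquad \alpha_{f,i}(p)=\rho(f\,i\,p)\quad(p\in\rho(L)),\qquad
 \alpha_{f,i}(0)=0 .
\]
Both $p\mapsto f\,i\,p$ and $\rho$ preserve $\le$ and $\cf$, and the pairs added
for $0$ are mapped to such pairs. This gives (F2). Condition (F3) follows from
$f\le f\,i\,p$, $e_f\le0$ and $f\cf g$. The frame passes $\phi$ by (C3) and (C4),
since $\rho$ preserves columns and the empty column is admissible and its own
successor.
\end{proof}

The algorithm works on pairs $(\mathcal F,\psi)$ of a set of frames and a
possibly empty conjunction. It starts from $(\mathcal F_0,\phi)$, where
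$\mathcal F_0$ consists of all frames over $V$ on the sets $\{1,\dots,l\}$ with
$l\le b(n)$. Its rules are in Figure~\ref{fig:alg}. Since $\mathcal F_0$ depends
only on $V$, the atoms may arrive one at a time and in any order once $V$ is
known.

\begin{figure}[htb]
\centering
\fbox{$\begin{array}{l@{\qquad}c@{\qquad}l}
\text{(Tell)}&
\dfrac{(\mathcal F,\ A\wedge\psi)}
      {(\{F\in\mathcal F\mid F\text{ passes }A\},\ \psi)}&
A\text{ an atom}\\[5mm]
\text{(Fail)}&\dfrac{(\emptyset,\ \psi)}{\bot}
\end{array}$}
\caption{Eliminating Frames}\label{fig:alg}
\end{figure}

Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\begin{theorem}[Termination]\label{thm:term}
For a fixed finite signature, the algorithm terminates on every constraint
$\phi$ with $n$ variables in time $|\phi|\cdot\tow(O(n))$.
\end{theorem}

\begin{proof}
Each step removes an atom or ends the run. Each $s_j$ is at most exponential in
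a fixed polynomial of $n$ and $s_{j-1}$, so $b(n)\le\tow(O(n))$. Listing
$\mathcal F_0$, or testing one atom on all of it, takes time exponential in a
polynomial of $b(n)$.
\end{proof}

\begin{theorem}[Correctness and Completeness]\label{thm:main}
Let $\phi$ be any constraint over a finite signature, with no restriction on the
occurrences of $\cap$ and $\sqcup$. The following are equivalent:
\begin{enumerate}
\item $\phi$ has a solution in finite or infinite trees with holes.
\item Some frame in $\mathcal F_0$ passes $\phi$.
\item No run from $(\mathcal F_0,\phi)$ reaches $\bot$.
\item Some maximal run from $(\mathcal F_0,\phi)$ does not reach $\bot$.
\item $\phi$ has a solution in rational trees with holes.
\end{enumerate}
\end{theorem}

\begin{proof}
A frame that passes $\phi$ survives every run. A maximal run that does not reach
$\bot$ has told all atoms and kept a frame, which then passes $\phi$. Hence 2, 3
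and 4 are equivalent. Proposition~\ref{prop:small} gives $1\Rightarrow2$,
Lemma~\ref{lem:unfold} gives $2\Rightarrow5$, and $5\Rightarrow1$ is trivial.
\end{proof}

\section{Complexity}\label{sec:compl}

In this section we assume that $\Sigma$ contains a symbol $\mathsf f$ of arity
at least two and a second symbol $\mathsf g$. We reserve a variable $o$, and
abbreviate $\mathsf f(y,z,o,\dots,o)$ by $\mathsf f(y,z)$ and
$\mathsf g(o,\dots,o)$ by $\mathsf g$. In all solutions that we construct, $o$ is
the hole.

The class \TOWER\ consists of the problems decidable in time $\tow(e(n))$ for
some elementary function $e$. Completeness for it refers to elementary many-one
reductions \cite{Schmitz}.

\paragraph{Clauses over Tuples.}
Intersections can express predicates on tuples of natural numbers. A
\emph{clause system} of width $d$ has predicates $P$ over $\mathbb N$, each of
some arity $j$ with $1\le j\le d$. It is a finite set of nonempty clauses,
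universally quantified over $t_1,\dots,t_d$, whose atoms have one of the forms
\[
 P(t_1,\dots,t_j),\qquad P(t_1+1,t_2,\dots,t_j),\qquad P(0,t_1,\dots,t_{j-1}).
\]
A tuple $t=(t_1,\dots,t_j)$ is represented by the position
$\pi(t)=1^{t_1}2\,1^{t_2}2\cdots1^{t_j}2$. Prefixes of tuples become prefixes of
positions, and
\[
 \pi(t_1+1,t_2,\dots,t_j)=1\,\pi(t),\qquad \pi(0,t_1,\dots,t_j)=2\,\pi(t).
\]
For $\pi=i_1\cdots i_m\in\{1,2\}^*$, let $F(\pi)$ be the path
$\mathsf f\,i_1\mathsf f\cdots i_m\mathsf f$. Let $G(\pi)$ be the same path with
its last symbol changed to $\mathsf g$, so that $F(\pi)\cf G(\pi)$.

\begin{lemma}[Encoding]\label{lem:enc}
From a clause system one can compute in polynomial time a constraint without
$\sqcup$ that is satisfiable iff the system has a model. It has a variable $x_P$
for each predicate $P$, and every solution $\sigma$ yields a model by
\begin{equation}\label{eq:model}
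 P(t)\iff F(\pi(t))\in[\sigma x_P].
\end{equation}
\end{lemma}

\begin{proof}
We start with the equations
\[
 \omega=\mathsf f(\omega,\omega),\qquad v_0=\mathsf g,\qquad
 v_j=\mathsf f(v_j,v_{j-1})\quad(1\le j\le d).
\]
They force $[\sigma\omega]$ to contain all $F(\pi)$, and $[\sigma v_j]$ to
contain $G(\pi(t))$ for all $t\in\mathbb N^j$. For each predicate $P$ of arity
$j$ and both $\ell\in\{P,\neg P\}$ we add
\begin{equation}\label{eq:pred}
 x_\ell=\mathsf f(x_\ell^1,x_\ell^2),\qquad w_\ell=x_\ell\cap z_\ell,\qquad
 v_j=z_P\cap z_{\neg P}.
\end{equation}
A literal with signed predicate $\ell$ is represented by $x_\ell$, $x^1_\ell$ or
$x^2_\ell$, according to whether its atom has the first, second or third form.
For a clause whose literals are represented by $y_1,\dots,y_m$ we add
\begin{equation}\label{eq:clause}
 \omega=y_1\cap\dots\cap y_m .
\end{equation}

Let $\sigma$ be a solution, and interpret the predicates by \eqref{eq:model}. We
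claim that $F(\pi(t))\in[\sigma x_\ell]$ implies $\ell(t)$, for
$t\in\mathbb N^j$. This is clear for $\ell=P$. For both signs, the equation for
$w_\ell$ excludes clashes between $[\sigma x_\ell]$ and $[\sigma z_\ell]$. So if
$F(\pi(t))\in[\sigma x_{\neg P}]$, then $G(\pi(t))\notin[\sigma z_{\neg P}]$. The
equation for $v_j$ gives $G(\pi(t))\in[\sigma z_P]$, and therefore
$F(\pi(t))\notin[\sigma x_P]$. This proves the claim.

Now take a clause and $t\in\mathbb N^d$. By \eqref{eq:clause}, $F(\pi(t))$ lies
in some $[\sigma y_l]$. Let $\ell(t')$ be the corresponding literal,
instantiated at $t$. The equation for $x_\ell$ and prefix closure give
$F(\pi(t'))\in[\sigma x_\ell]$, so this literal is true.

Conversely, let a model be given. The variables $\omega$ and $v_j$ are determined
by their equations. For $\ell$ of arity $j$, let $B_j$ be the set of all $F(\pi)$
such that $\pi$ has fewer than $j$ occurrences of $2$, and put
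\begin{align*}
 [\sigma x_\ell]&=B_j\cup\{F(\pi(t)\,\pi')\mid
     \ell(t)\text{ is true},\ \pi'\in\{1,2\}^*\},\\
 [\sigma z_\ell]&=B_j\cup\{G(\pi(t))\mid\ell(t)\text{ is false}\}.
\end{align*}
These two sets and their union are prefix-closed and free of clashes. The union
defines $\sigma w_\ell$, and $\sigma x^1_\ell$, $\sigma x^2_\ell$ are the first
two subtrees of $\sigma x_\ell$. Since
$[\sigma v_j]=B_j\cup\{G(\pi(t))\mid t\in\mathbb N^j\}$, all of \eqref{eq:pred}
holds.

For \eqref{eq:clause}, note that each $[\sigma y_l]$ is contained in
$[\sigma\omega]$, which is the set of all $F(\pi)$. Given $\pi$, the word
$\pi2^d$ begins with $\pi(t)$ for some $t\in\mathbb N^d$. Some literal of the
clause is true at $t$. The path set of its variable contains $F(\pi2^d)$, and
hence $F(\pi)$.
\end{proof}

\paragraph{Clocks.}
Write $|t|$ for the sum of the components of a tuple $t$. A clause system
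\emph{has a clock of period $N$ up to arity $r$} if it has a model and contains
predicates $Z_1,\dots,Z_r$ such that in every model, for all $j\le r$ and
$t\in\mathbb N^j$,
\[
 Z_j(t)\iff N\text{ divides }|t| .
\]
With a clock of period $N$, one extra argument can address $N$ memory cells.

A \emph{ring machine} has a finite state set $Q$ with an initial state, a finite
alphabet $A$ with a blank, and a transition function
$\delta:Q\times A\times\{0,1\}\to Q\times A$. It runs on cells $0,\dots,N-1$,
which are initially blank. At time $\tau=0,1,\dots$ it scans cell
$\tau\bmod N$. It applies $\delta$ to its state, the scanned symbol, and the bit
saying whether the cell is cell $0$. The result is its next state and the new
content of that cell. We write $q(\tau)$ for the state and $\mu(\tau,i)$ for the
content of cell $i$ before the step at time $\tau$.

\begin{lemma}[Simulation]\label{lem:sim}
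Suppose that a clause system has a clock of period $N$ up to arity $r+1$, where
$r\geq 1$, and let $M$ be a ring machine. One can add new predicates and
$r\cdot|M|^{O(1)}$ clauses, computable in polynomial time, so that the system
still has a model and the following holds. Some of the new predicates encode
functions $S_j:\mathbb N^j\to Q$ for $1\le j\le r$, and in every model
$S_j(t)=q(|t|)$, where $M$ runs on $N$ cells.
\end{lemma}

\begin{proof}
A function with finite range is encoded by one predicate per value, with clauses
saying that exactly one of them holds. A condition on a bounded number of
function values is expressed by one clause for each forbidden combination.

For $1\le j\le r$ we introduce $S_j:\mathbb N^j\to Q$, $R_j:\mathbb N^j\to A$ and
$T_j:\mathbb N^{j+1}\to A$. Write $t=(t_1,\dots,t_j)$, $a=t_{j+1}$ and
$t^+=(t_1+1,t_2,\dots,t_j)$, and let $(q',b')$ abbreviate
$\delta(S_j(t),R_j(t),Z_j(t))$. We add:
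\[
\begin{array}{l@{\qquad}l}
\text{(Start)}& S_1(0)=\text{initial state},\qquad T_1(0,t_1)=\text{blank},\\[3pt]
\text{(Shift)}& S_{j+1}(0,t)=S_j(t),\qquad T_{j+1}(0,t,a)=T_j(t,a)
   \qquad(j<r),\\[3pt]
\text{(Read)} & Z_{j+1}(t,a)\ \Rightarrow\ R_j(t)=T_j(t,a),\\[3pt]
\text{(Step)} & S_j(t^+)=q',\\[3pt]
\text{(Write)}& Z_{j+1}(t,a)\ \Rightarrow\ T_j(t^+,a)=b',\\[3pt]
\text{(Keep)} & \neg Z_{j+1}(t,a)\ \Rightarrow\ T_j(t^+,a)=T_j(t,a).
\end{array}
\]
All atoms have one of the three permitted forms. The predicate $Z_{j+1}(t,a)$
holds iff $(-a)\bmod N$ is the cell scanned at time $|t|$. Therefore every model
of the old system extends to the new one by
\[
 S_j(t)=q(|t|),\qquad R_j(t)=\mu(|t|,\,|t|\bmod N),\qquad
 T_j(t,a)=\mu(|t|,\,(-a)\bmod N).
\]

These values are also forced. We argue by induction on $j$ and, for fixed $j$,
on $t_1$. If $t_1=0$, then $S_j(t)$ and all $T_j(t,a)$ are determined by (Start)
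or (Shift). Suppose that they have the stated values at $t$. There is an $a$ such
that $N$ divides $|t|+a$, so (Read) determines $R_j(t)$. Then (Step), (Write) and
(Keep) determine $S_j(t^+)$ and all $T_j(t^+,a)$.
\end{proof}

\begin{lemma}\label{lem:clock}
For $k\ge1$ one can construct, in time polynomial in $k$, a system of $O(k^2)$
clauses, each with a bounded number of literals, that has width $k+2$ and a clock
of some period $N\ge\tow(k)$ up to arity $2$.
\end{lemma}

\begin{proof}
Consider the ring machine with $Q=A=\{0,1\}$, initial state $1$, blank $0$, and
\[
 \delta(q,b,z)=\bigl(b\wedge(q\vee z),\ b\oplus(q\vee z)\bigr).
\]
Each sweep increments the $N$-bit number on the ring, and the state is the
carry. So $q(lN)=1$ iff $2^N$ divides $l$. Given a clock of period $N$ up to
arity $r+1$, apply Lemma~\ref{lem:sim} to this machine, and add clauses for
\[
 Z'_j(t)\iff Z_j(t)\wedge S_j(t)=1\qquad(1\le j\le r).
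\]
This gives a clock of period $N2^N$ up to arity $r$, at a cost of $O(r)$ clauses.
Start from the unit clauses $Z_j(t)$ for $j\le k+2$, which form a clock of period
$1$, and repeat the construction $k$ times.
\end{proof}

\begin{theorem}[Intersection]\label{thm:tower}
Let $\Sigma$ be finite with at least two symbols, one of them of arity at least
two. Then satisfiability is \TOWER-complete, both for all constraints and for
those without $\sqcup$. Moreover, for every $k\ge1$ there is a satisfiable
constraint without $\sqcup$, with $O(k^2)$ atoms, all of whose solutions contain a
tree with at least $\tow(k)$ distinct subtrees.
\end{theorem}

\begin{proof}
Membership is given by Theorems~\ref{thm:term} and~\ref{thm:main}.

For hardness, take a language in \TOWER\ and an input $w$. In elementary time we
compute a number $k$ and a deterministic one-tape Turing machine with the
following properties. It starts in cell $0$ of a blank tape, stays within the
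cells $0,\dots,\tow(k)-1$, and accepts iff $w$ is in the language. Write its
configurations over an alphabet $A$ in which the scanned cell also carries the
state. Let $\lambda:A^3\to A$ be the usual local rule that computes the next
content of a cell from its left neighbour, itself and its right neighbour.
Halting configurations are left unchanged, and a blank cell stays blank unless a
head moves onto it.

Let $N\ge\tow(k)$ be the period from Lemma~\ref{lem:clock}. We define a ring
machine $M$, independently of $N$. Write $s(\tau)$ for the symbol that it reads at
time $\tau$, with $s(-1)$ blank. At time $0$ it writes the symbol of the initial
head cell. At time $\tau\ge1$ it writes $\lambda(s(\tau-2),s(\tau-1),s(\tau))$,
keeping the last two symbols in its state. A symbol is read $N$ steps after it
was written, so
\[
 s(\tau+N+1)=\lambda(s(\tau-1),s(\tau),s(\tau+1))\qquad(\tau\ge0).
\]
By induction, $s(N),s(N+1),\dots$ is the sequence of configurations of the Turing
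machine, each padded to length $N+1$. The last cell of each block stays blank and
separates the blocks, because the head never enters cell $N$ and never moves left
from cell $0$. Let $M$ enter a special state $q_{\rm acc}$ when it reads a symbol
that carries the accepting state.

Apply Lemma~\ref{lem:sim} to $M$ with $r=1$, and add the clause
$S_1(t_1)\ne q_{\rm acc}$. The resulting system has a model iff $w$ is not in the
language. Lemma~\ref{lem:enc} completes the reduction, since \TOWER\ is closed
under complement.

For the last claim, apply Lemma~\ref{lem:enc} to the system of
Lemma~\ref{lem:clock}. The encoding uses $O(k)$ atoms for $\omega$ and the $v_j$,
and a bounded number for each predicate and each clause. By \eqref{eq:model}, in
every solution $F(1^\tau2)\in[\sigma x_{Z_1}]$ iff $N$ divides $\tau$. So the
subtrees of $\sigma x_{Z_1}$ at the positions $1^0,\dots,1^{N-1}$ exist and are
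pairwise distinct.
\end{proof}

\paragraph{Generalization Alone.}
Without intersection there are no choices to make, and a single frame of
exponential size decides the constraint.

\begin{theorem}[Generalization]\label{thm:exp}
Let $\Sigma$ be as in Theorem~\ref{thm:tower}. Satisfiability of constraints
without $\cap$ is \EXP-complete.
\end{theorem}

\begin{proof}
Without atoms $z=x\cap y$, admissible columns are closed under set intersection.
So are the $f$-initial columns. If $D$ and $D'$ are $(f,i)$-successors of $C$ and
$C'$, then $D\cap D'$ is an $(f,i)$-successor of $C\cap C'$. Let $W$ be the
largest set of admissible columns in which every member has an $(f,i)$-successor
in $W$ for all $f$ and $i$. It is computed by repeated deletion in exponential
time. The pairwise intersections of members of $W$ form a set with the same
property, so $W$ is closed under intersection. By (C3) and (C4), all columns of a
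solution lie in $W$.

Reject if, for some $f$, there is no $f$-initial column in $W$. Otherwise let
$e_f$ be the least one, and let $\alpha_{f,i}(C)$ be the least $(f,i)$-successor
of $C$ in $W$. Put $c(C)=C$, and let $C\le C'$ mean $C\supseteq C'$. Let $\cf$ be
the least relation that contains all pairs $(e_f,e_g)$ with $f\ne g$ and is
preserved by all $\alpha_{f,i}$.

If $C\supseteq C'$, then $\alpha_{f,i}(C)\cap\alpha_{f,i}(C')$ is an
$(f,i)$-successor of $C'$, so $\alpha_{f,i}(C)\supseteq\alpha_{f,i}(C')$. Also
$\alpha_{f,i}(C)\cap e_f$ is an $(f,i)$-successor of $C$, so
$e_f\supseteq\alpha_{f,i}(C)$. Hence, if all pairs in $\cf$ are disjoint, we have
a frame that passes $\phi$, and we accept.

Otherwise we reject. To justify this, define $h$ as in Lemma~\ref{lem:unfold}.
There are then clashing paths $p,q$ with $h(p)\cap h(q)\neq\emptyset$. Suppose
that $c'$ is the column map of a solution. By induction on the length of paths,
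\[
 c'(f)\supseteq e_f=h(f),\qquad
 c'(f\,i\,r)\supseteq\alpha_{f,i}(c'(r))\supseteq\alpha_{f,i}(h(r))=h(f\,i\,r).
\]
So $c'(p)\cap c'(q)\neq\emptyset$, contradicting (C2). This proves the upper
bound.

For the lower bound we use reachability in alternating pushdown systems, which is
\EXP-hard \cite{CKS,Walukiewicz}. Associate with each control state the set of
stacks from which it accepts. The problem then reads as follows. We are given
finitely many conditions on unknown sets $X,Y,Z,\dots\subseteq\{1,2\}^*$, of the
forms
\[
 \varepsilon\in X,\qquad X\cap Y\subseteq Z,\qquad iX\subseteq Y,\qquad
 i^{-1}X\subseteq Y\qquad(i\in\{1,2\}).
\]
We ask whether a designated unknown $U$ contains $\varepsilon$ in the least
solution, or equivalently in all solutions.

For each unknown $X$ write $x=\mathsf f(x_0,\mathsf f(x_1,x_2))$. Translate the
four kinds of conditions into
\[
 x_0=\mathsf g,\qquad z\subseteq x\sqcup y,\qquad y_i\subseteq x,\qquad
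 y\subseteq x_i,
\]
and add $\mathsf f(o,o)\subseteq u_0$. Code words as paths by
$\kappa(\varepsilon)=\mathsf f\,1\,\mathsf g$ and
$\kappa(iw)=\mathsf f\,2\,\mathsf f\,i\,\kappa(w)$. By
Proposition~\ref{prop:paths}, a solution $\sigma$ yields sets
$X=\{w\mid\kappa(w)\in[\sigma x]\}$ that satisfy the conditions, with
$\varepsilon\notin U$.

Conversely, given such sets, assign to $x$ the tree
$T(X)=\mathsf f(t_X,\mathsf f(T(1^{-1}X),T(2^{-1}X)))$, where $t_X$ is $\mathsf g$
if $\varepsilon\in X$ and is the hole otherwise. The set $[T(X)]$ is the disjoint
union of $\kappa(X)$ and a set that does not depend on $X$. So all atoms hold. The
constraint is thus satisfiable exactly on the negative instances, and \EXP\ is
closed under complement.
\end{proof}

\section{Outlook}\label{sec:out}

The restriction to base variables in \cite{MN95} is not needed for decidability,
but some restriction on intersections is needed for efficiency. Three questions
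remain. The first is the exact height of the tower: for constraints with $n$
atoms, our bounds on the size of smallest solutions have heights
$\Omega(\sqrt n)$ and $O(n)$. The second is satisfiability in finite trees, and
the third is satisfiability with negated atoms. Our proof covers neither of the
last two, because folding and unfolding a solution need not preserve its
finiteness, or a path that witnesses a negated inclusion.

\begin{thebibliography}{99}\small

\bibitem{BO} F.~Baader and A.~Okhotin. On language equations with one-sided
concatenation. \emph{Fundamenta Informaticae} 126, 2013.

\bibitem{BDF} J.~Boudou, M.~Di\'eguez and D.~Fern\'andez-Duque. A decidable
intuitionistic temporal logic. In \emph{CSL}, 2017.

\bibitem{CKS} A.~Chandra, D.~Kozen and L.~Stockmeyer. Alternation.
\emph{Journal of the ACM} 28, 1981.

\bibitem{CPco} W.~Charatonik and A.~Podelski. Co-definite set constraints. In
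\emph{RTA}, 1998.

\bibitem{CP} W.~Charatonik and A.~Podelski. Set constraints with intersection.
\emph{Information and Computation} 179, 2002.

\bibitem{Doerre} J.~D\"orre. Feature-logic with weak subsumption constraints. In
\emph{Constraints, Language and Computation}, Academic Press, 1994.

\bibitem{KM} R.~Kaplan and J.~Maxwell. Constituent coordination in
Lexical-Functional Grammar. In \emph{COLING}, 1988.

\bibitem{MN95} M.~M\"uller and J.~Niehren. Weak subsumption constraints for type
diagnosis: An incremental algorithm. arXiv:cmp-lg/9506002, 1995.

\bibitem{Ines} M.~M\"uller, J.~Niehren and A.~Podelski. Inclusion constraints
over non-empty sets of trees. In \emph{TAPSOFT}, 1997.

\bibitem{MNP} M.~M\"uller, J.~Niehren and A.~Podelski. Ordering constraints over
feature trees. \emph{Constraints} 5, 7--42, 2000.

\bibitem{MNT} M.~M\"uller, J.~Niehren and R.~Treinen. The first-order theory of
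ordering constraints over feature trees. \emph{Discrete Mathematics and
Theoretical Computer Science} 4, 2001.

\bibitem{NPS} J.~Niehren, T.~Priesnitz and Z.~Su. Complexity of subtype
satisfiability over posets. In \emph{ESOP}, LNCS 3444, 357--373, 2005.

\bibitem{Plotkin} G.~Plotkin. A note on inductive generalization.
\emph{Machine Intelligence} 5, 1970.

\bibitem{PST} I.~Pratt-Hartmann, W.~Szwast and L.~Tendera. The fluted fragment
revisited. \emph{Journal of Symbolic Logic} 84, 2019.

\bibitem{Reynolds} J.~Reynolds. Transformational systems and the algebraic
structure of atomic formulas. \emph{Machine Intelligence} 5, 1970.

\bibitem{Schmitz} S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Transactions on Computation Theory} 8, 2016.

\bibitem{Stockmeyer} L.~Stockmeyer. \emph{The Complexity of Decision Problems in
Automata Theory and Logic}. PhD thesis, MIT, 1974.

\bibitem{Walukiewicz} I.~Walukiewicz. Pushdown processes: Games and
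model-checking. \emph{Information and Computation} 164, 2001.

\end{thebibliography}
\end{document}
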